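# Exact coderivative rules for a second-order cone constrained lower level problem without nondegeneracy or strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang and Sun computed the Mordukhovich coderivative of the solution mapping of a variational inequality with one second-order cone constraint. They assumed Slater's condition, calmness, constraint nondegeneracy and strict complementarity. We prove an exact rule that needs only Slater's condition and an error bound implied by their calmness assumption. The rule involves limits of explicit tangent cones, and in two situations we evaluate it from data at the reference point. At a nondegenerate point where the constraint value and the multiplier are not both zero, the known formula holds except in one configuration, which we identify and correct. At the vertex of the cone, where multipliers may be nonunique, we obtain a closed formula under a transversality condition. For almost all constant perturbations of smooth data, these formulas cover every solution at which Slater's condition holds. Optimality conditions for bilevel programs follow.

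**MSC:** 90C33; 90C46; 49J53

**Keywords:** coderivative; second-order cone; parametric variational inequality; degeneracy; bilevel programming

## 1 Introduction

Consider the bilevel program

$$\min f(x,y)\quad\text{s.t.}\quad y\in S(x),\tag{1}$$

in which $S(x)$ is the set of minimizers of

$$\min_y\ \psi(x,y)\quad\text{s.t.}\quad G(x,y):=A(x)y+b(x)\in K.\tag{2}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, the function $\psi(x,\cdot)$ is convex, and

$$K=\{z=(z_0,z_1)\in\mathbb R\times\mathbb R^{p-1}: z_0\ge\|z_1\|\}$$

is the second-order cone. The mappings $f$, $A$, $b$ and $F:=\nabla_y\psi$ are of class $C^1$. With $\Omega(x)=\{y:G(x,y)\in K\}$, convexity gives

$$S(x)=\{y:0\in F(x,y)+N_{\Omega(x)}(y)\}.\tag{3}$$

Our coderivative rules hold for (3) with any $C^1$ mapping $F$.

Mordukhovich and Outrata [1] estimated the coderivative $D^*S$ from above. For constant $b$, Zhang, Li and Zhang [2] gave conditions for equality, and Zhang, Wang and Sun [3, Theorem 3.1] removed one of their calmness assumptions. The latter theorem still requires nondegeneracy and strict complementarity.

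Exact coderivative formulas without strict complementarity are known under nondegeneracy [4, 5]. For solution mappings they use a surjectivity assumption on the parametrization, in the spirit of [6]. Without nondegeneracy, the graphical derivative of the normal cone mapping was computed by Hang, Mordukhovich and Sarabi [7] and, for parametric constraints under additional assumptions, by Gfrerer and Mordukhovich [8]. For its limiting coderivative, Liu, Sun and Pan [9] obtained an upper estimate. The recent work [10] treats generalized equations over polyhedral sets under a nondegeneracy type assumption. For inequality systems, Gfrerer and Outrata [11] showed that first and second derivatives at a point need not determine the limiting coderivative.

We remove both nondegeneracy and strict complementarity from [3, Theorem 3.1]. Slater's condition is assumed throughout.

- Theorem 3.1 expresses $D^*S$ exactly through limits of explicit cones, under an error bound implied by the calmness assumption of [3].
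- Theorem 3.2 evaluates $D^*S$ at nondegenerate points under the same error bound. If the constraint value and the multiplier are not both zero, it gives a necessary and sufficient condition for the formula of [3], and the correct formula when that condition fails. No surjectivity of the parametrization is needed.
- Theorem 3.3 gives a closed formula at the vertex of $K$, for any rank of $A(\bar x)$, under a transversality condition. For smooth data this condition holds generically (Corollary 3.1).

Examples show that the error bound alone does not allow a formula in terms of derivatives at the reference point, either at degenerate points or when the constraint value and the multiplier both vanish.

Section 2 collects the tools. Section 3 contains the coderivative rules, their application to (1), and the examples.

## 2 Preliminaries

We write $\nabla\varphi$ for a Jacobian, $d(\cdot,Q)$ for the distance to $Q$, $Q^\circ$ for the polar cone, and $T_Q$ for the contingent cone. Matrices carry the trace inner product. Sets converge in the Painlevé–Kuratowski sense. The regular normal cone is $\widehat N_Q(c)=T_Q(c)^\circ$, and the limiting normal cone $N_Q(c)$ is the outer limit of $\widehat N_Q(c')$ as $c'\to c$ in $Q$.

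**Definition 2.1** The coderivative of $S$ at $(\bar x,\bar y)\in\operatorname{gph}S$ is

$$D^*S(\bar x,\bar y)(y^*)=\{x^*:(x^*,-y^*)\in N_{\operatorname{gph}S}(\bar x,\bar y)\}.$$

Replacing $N$ by $\widehat N$ defines the regular coderivative $\widehat D^*S$.

**Definition 2.2** Let $\varphi$ be $C^1$, let $Q$ be closed near $\varphi(\bar\xi)\in Q$, and put $X=\varphi^{-1}(Q)$. The system $\varphi\in Q$ has an *error bound* at $\bar\xi$ if, for some $\kappa>0$,

$$d(\xi,X)\le\kappa\, d(\varphi(\xi),Q)\quad\text{for all $\xi$ near }\bar\xi.$$

This is equivalent to calmness of $r\mapsto\{\xi:\varphi(\xi)+r\in Q\}$ at $(0,\bar\xi)$. We use the following standard facts.

- **(F1)** $N_{T_Q(c)}(h)\subseteq N_Q(c)$ for all $h\in T_Q(c)$ [12, 6.27].
- **(F2)** If closed sets $Q_k$ converge to $Q$, every element of $N_Q(c)$ is a subsequential limit of elements of $N_{Q_k}(c_k)$ with $c_k\to c$ [12, 6.18].
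- **(F3)** An error bound implies $N_X(\bar\xi)\subseteq\nabla\varphi(\bar\xi)^TN_Q(\varphi(\bar\xi))$ [13, Theorem 4.1]. Equality holds if $\nabla\varphi(\bar\xi)$ is onto [12, 6.7].
- **(F4)** An error bound holds if $\ker\nabla\varphi(\bar\xi)^T\cap N_Q(\varphi(\bar\xi))=\{0\}$ [12, 9.44].

Put $J=\operatorname{diag}(1,-1,\dots,-1)$, $q(z)=\langle Jz,z\rangle$ and $K'=\operatorname{bd}K\setminus\{0\}$. The closed cone $\mathcal C=\operatorname{gph}N_K$ consists of the origin, the three *sheets*

$$\operatorname{int}K\times\{0\},\qquad \{0\}\times(-\operatorname{int}K),\qquad\{(z,-cJz):z\in K',\ c>0\},$$

and the two *edges* $K'\times\{0\}$ and $\{0\}\times(-K')$. Near a point of a sheet, $\mathcal C$ coincides with that smooth manifold.

Near an edge point $\zeta$, the set $\mathcal C$ is given by $\min\{a,c\}=0$ inside a smooth manifold on which $a,c$ are two of the local coordinates:

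- for $\zeta=(z,0)$, take the manifold $\{(z',-cJz')\}$ and $a=q(z')$;
- for $\zeta=(0,\lambda)$, take the manifold $\{(-aJ\lambda',\lambda')\}$ and $c=q(\lambda')$.

Let $W$ be the tangent space of this manifold at $\zeta$, and let $\alpha,\gamma$ be the differentials of $a,c$. Up to positive factors in $\alpha$ and $\gamma$,

$$\begin{aligned}
\zeta=(z,0):&\quad W=\mathbb R^p\times\mathbb RJz, &&\alpha=\langle Jz,\dot z\rangle, &&\gamma=-\dot\lambda_0,\\
\zeta=(0,\lambda):&\quad W=\mathbb RJ\lambda\times\mathbb R^p, &&\alpha=\dot z_0, &&\gamma=\langle J\lambda,\dot\lambda\rangle.
\end{aligned}$$

The normal cones to $\mathcal C$ are known [14, 15]. We record them in the form needed below.

**Proposition 2.1** (a) *At an edge point, $T_{\mathcal C}(\zeta)=\{\dot\zeta\in W:\min\{\alpha(\dot\zeta),\gamma(\dot\zeta)\}=0\}$. A vector lies in $\widehat N_{\mathcal C}(\zeta)$ exactly when its restriction to $W$, as a linear form, is $s\alpha+t\gamma$ with $s,t\le0$. For $N_{\mathcal C}(\zeta)$ the condition is that $s,t\le0$ or $st=0$.*

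(b) *For $(z,\lambda)\in\mathcal C$, the relation $w\in\widehat D^*N_K(z,\lambda)(d)$ means*

$$\begin{array}{ll}
w=0,&\text{if }z\in\operatorname{int}K,\\
\langle Jz,d\rangle=0,\ \ w\in-cJd+\mathbb RJz,&\text{if }z\in K',\ \lambda=-cJz,\ c>0,\\
\langle Jz,d\rangle\le0,\ \ w\in-\mathbb R_+Jz,&\text{if }z\in K',\ \lambda=0,\\
-d\in K\cap\lambda^\perp,\ \ w\in(K\cap\lambda^\perp)^\circ,&\text{if }z=0.
\end{array}$$

*In particular, if $z\in K'$, then $\langle w,z\rangle=0$ and $Jw\in\mathbb Rd+\mathbb Rz$.*

The next proposition replaces the inclusion in (F3) by an equality.

**Proposition 2.2** *Let $\varphi\in Q$ have an error bound at $\bar\xi$, and put $B=\nabla\varphi(\bar\xi)$. Let $\xi_k\to\bar\xi$ in $X$, and suppose that $D$ is the limit of*

$$\text{(i)}\ \ (Q-\varphi(\xi_k))/\tau_k\ \text{ with }0<\tau_k\to0,\qquad\text{or}\qquad\text{(ii)}\ \ T_Q(\varphi(\xi_k)).$$

*Then*

$$d(h,B^{-1}D)\le\kappa\,d(Bh,D)\ \text{ for all }h,\qquad N_{B^{-1}D}(0)\subseteq N_X(\bar\xi).\tag{4}$$

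*Moreover, $T_X(\bar\xi)=B^{-1}T_Q(\varphi(\bar\xi))$ and*

$$N_X(\bar\xi)=\bigcup\{(B^{-1}D)^\circ: D\text{ is a limit of type (ii)}\}.\tag{5}$$

*Proof* Denote the sets in (i) or (ii) by $Q_k$. In case (i) put

$$X_k=(X-\xi_k)/\tau_k,\qquad\varphi_k(h)=(\varphi(\xi_k+\tau_kh)-\varphi(\xi_k))/\tau_k.$$

In case (ii) put $X_k=T_X(\xi_k)$ and $\varphi_k=\nabla\varphi(\xi_k)$. In both cases $\varphi_k\to B$ uniformly on bounded sets and $\varphi_k(X_k)\subseteq Q_k$. Hence $\limsup X_k\subseteq B^{-1}D$.

For each $h$ and all large $k$, the error bound gives

$$d(h,X_k)\le\kappa\,d(\varphi_k(h),Q_k).$$

In case (ii) this uses $d(h,T_X(\xi))=\liminf_{\tau\downarrow0}d(\xi+\tau h,X)/\tau$ and the same identity for $Q$. It follows that $X_k\to B^{-1}D$, and passing to the limit gives the inequality in (4). The constant sequence $\xi_k=\bar\xi$ gives the tangent cone formula.

By (F2), each $v\in N_{B^{-1}D}(0)$ is a subsequential limit of vectors $v_k\in N_{X_k}(h_k)$ with $h_k\to0$. These lie in $N_X(\xi_k+\tau_kh_k)$ in case (i), and in $N_X(\xi_k)$ in case (ii) by (F1). Thus $v\in N_X(\bar\xi)$. This proves (4) and the inclusion $\supseteq$ in (5).

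Conversely, let $v_k\to v$ with $v_k\in T_X(\xi_k)^\circ$ and $\xi_k\to\bar\xi$. Along a subsequence the cones $T_Q(\varphi(\xi_k))$ converge to some $D$ [12, 4.18]. Then $T_X(\xi_k)\to B^{-1}D$, so $v\in(B^{-1}D)^\circ$. □

## 3 Main results

Write $\xi=(x,y)$ and $\Gamma=\operatorname{gph}S$. Fix $\bar\xi=(\bar x,\bar y)\in\Gamma$, and put $\bar A=A(\bar x)$ and $\bar z=G(\bar\xi)$. We assume the Slater constraint qualification

$$\text{(SCQ)}\qquad G(\bar x,y)\in\operatorname{int}K\ \text{ for some }y.$$

Equivalently, $N_K(\bar z)\cap\ker\bar A^T=\{0\}$. By compactness there is $\ell>0$ such that

$$\|\lambda\|\le\ell\|A^T\lambda\|\quad\text{for all $(A,z)$ near $(\bar A,\bar z)$ and all }\lambda\in N_K(z).\tag{6}$$

Define

$$\mathcal U=\{(A,z,v):v\in A^TN_K(z)\},\qquad\Phi(\xi)=(A(x),G(\xi),-F(\xi)),\qquad\bar\omega=\Phi(\bar\xi).$$

By (6), $\mathcal U$ is closed near $\bar\omega$. By [12, 6.14], $\Gamma=\Phi^{-1}(\mathcal U)$ near $\bar\xi$. The multiplier set of $\omega=(A,z,v)\in\mathcal U$ is

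$$\Lambda(\omega)=\{\lambda\in N_K(z):A^T\lambda=v\},$$

and we write $\bar\Lambda=\Lambda(\bar\omega)$. Finally, put

$$L(\xi,\lambda)=F(\xi)+A(x)^T\lambda,\qquad\Theta(\xi,\lambda)=(L(\xi,\lambda),G(\xi),\lambda),\qquad\Xi=\Theta^{-1}(\{0\}\times\mathcal C).$$

**Definition 3.1** We consider the following conditions.

- **(CNC)** Constraint nondegeneracy: $\operatorname{span}N_K(\bar z)\cap\ker\bar A^T=\{0\}$. Under (SCQ), this means that $\bar z\ne0$ or $\bar A$ is onto.
- **(SC)** Strict complementarity: $\bar\Lambda\subseteq\operatorname{ri}N_K(\bar z)$.
- **(P)** The system $\Theta\in\{0\}\times\mathcal C$ has an error bound at $(\bar\xi,\lambda)$ for every $\lambda\in\bar\Lambda$.
- **(EB)** The system $\Phi\in\mathcal U$ has an error bound at $\bar\xi$.

Condition (P) is the calmness assumption of [3]. For a set $\mathcal M$ of triples $(\lambda,u,w)$, let

$$R[\mathcal M](y^*)=\{x^*:(x^*,-y^*)=\nabla_\xi L(\bar\xi,\lambda)^Tu+\nabla G(\bar\xi)^Tw\ \text{ for some }(\lambda,u,w)\in\mathcal M\}.$$

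The formula of [1–3] corresponds to

$$\mathcal M_0=\{(\lambda,u,w):\lambda\in\bar\Lambda,\ w\in D^*N_K(\bar z,\lambda)(\bar Au)\}.$$

In this notation, the result to be improved reads as follows.

**Lemma 3.1** ([3, Theorem 3.1]) *Let $b$ be constant and $\bar z\in\operatorname{bd}K$. Under (SCQ), (P), (CNC) and (SC), one has $D^*S(\bar x,\bar y)=R[\mathcal M_0]$.*

We first describe the tangent cones of $\mathcal U$. Closely related formulas appear in [7, 8]; we give a direct proof. Let $\mathbb S=\{e\in K':e_0=1\}$ and

$$\mathcal E(\omega)=\{e\in\mathbb S:\langle\lambda,e\rangle=0\text{ for some }\lambda\in\Lambda(\omega)\}.$$

**Lemma 3.2** *Assume (SCQ), and let $\omega=(A,z,v)\in\mathcal U$ be near $\bar\omega$.*

(a) *If $z\ne0$ or $A$ is onto, then $\Lambda$ is single-valued and Lipschitz on $\mathcal U$ near $\omega$.*

(b) *If $z=0$, there is a unique $\lambda^c\in J\operatorname{rge}A$ with $A^T\lambda^c=v$, and*

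$$\Lambda(\omega)=\lambda^c+\sqrt{q(\lambda^c)}\,\{\nu\in\ker A^T:q(\nu)\ge-1\}.\tag{7}$$

(c) *If $z\ne0$, or $A$ is onto, or $v=0$, then $\Lambda(\omega)$ is a singleton $\{\lambda\}$ and*

$$T_{\mathcal U}(\omega)=\{(\dot A,\dot z,\dot A^T\lambda+A^T\dot\lambda):(\dot z,\dot\lambda)\in T_{\mathcal C}(z,\lambda)\}.\tag{8}$$

*In the remaining case,*

$$T_{\mathcal U}(\omega)=\bigcup_{\lambda\in\Lambda(\omega)}\{(\dot A,\dot z,\dot A^T\lambda+g):\dot z\in K\cap\lambda^\perp,\ g\in T_{-A^TK}(v)\}.\tag{9}$$

*In both formulas $\dot A$ is arbitrary.*

(d) *One has*

$$\widehat N_{\mathcal U}(\omega)=\bigcap_{\lambda\in\Lambda(\omega)}\{(\lambda u^T,w,-u):w\in\widehat D^*N_K(z,\lambda)(Au)\}.\tag{10}$$

*If $\Lambda(\omega)$ is not a singleton, this cone equals $\{0\}\times\mathcal E(\omega)^\circ\times\{0\}$.*

*Proof* (a) If $A$ is onto, then $\lambda=(AA^T)^{-1}Av$. If $z\in\operatorname{int}K$, then $\lambda=0$. If $z\in K'$, then $A^TJz\ne0$ by (6), and

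$$\lambda=\frac{\langle v,A^TJz\rangle}{\|A^TJz\|^2}\,Jz.$$

Each expression is smooth and remains valid on $\mathcal U$ near $\omega$.

(b) By (6), $\ker A^T\cap K=\{0\}$, so $q$ is negative definite on $\ker A^T$. The $q$-orthogonal complement of this subspace is $J\operatorname{rge}A$. Therefore

$$\mathbb R^p=J\operatorname{rge}A\oplus\ker A^T.\tag{11}$$

This gives $\lambda^c$, and $q(\lambda^c+\nu)=q(\lambda^c)+q(\nu)$ for $\nu\in\ker A^T$. Since $\Lambda(\omega)\neq\emptyset$, we have $q(\lambda^c)\ge0$, and the right side of (7) is $\{\lambda\in K\cup(-K):A^T\lambda=v\}$. For $v=0$ this set is $\{0\}$. For $v\ne0$ it is connected, avoids $0$ and meets $-K$, so it lies in $-K$.

(c) Let $\omega_k=(A_k,z_k,A_k^T\lambda_k)$ with $\lambda_k\in N_K(z_k)$, and suppose that $(\omega_k-\omega)/\tau_k$ converges, where $\tau_k\downarrow0$.

In the cases of (8), part (a) or inequality (6) gives $\lambda_k-\lambda=O(\tau_k)$. This proves $\subseteq$ in (8). The reverse inclusion follows by differentiating $(A,z,\lambda)\mapsto(A,z,A^T\lambda)$.

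In the remaining case we may assume $\lambda_k\to\lambda\in\Lambda(\omega)$. The inclusion $\subseteq$ in (9) follows from $z_k/\tau_k\in K\cap\lambda_k^\perp$ and

$$\frac{A_k^T\lambda_k-v}{\tau_k}=\frac{(A_k-A)^T\lambda_k}{\tau_k}+\frac{A^T\lambda_k-v}{\tau_k}.$$

For the converse, since $T_{\mathcal U}(\omega)$ is closed and $-A^TK$ is convex, it suffices to treat $g$ with $v+\tau g\in-A^TK$ for small $\tau>0$. Write $\lambda=\lambda^c+\sqrt{q(\lambda^c)}\,\nu$ as in (7), choosing $q(\nu)=-1$ when $\lambda\in-K'$. This is possible because $\ker A^T\neq\{0\}$. Let $\lambda_\tau^c$ correspond to $(A,0,v+\tau g)$, and set

$$\lambda_\tau=\lambda^c_\tau+\sqrt{q(\lambda^c_\tau)}\,\nu.$$

Then $\lambda_\tau\to\lambda$, $\lambda_\tau\in-K$ and $A^T\lambda_\tau=v+\tau g$. If $\lambda\in-K'$, then also $q(\lambda_\tau)=0$. Write $\dot z=-\beta J\lambda$ with $\beta\ge0$, where $\beta=0$ if $\lambda\in-\operatorname{int}K$. The curve

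$$\big(A+\tau\dot A,\ -\tau\beta J\lambda_\tau,\ (A+\tau\dot A)^T\lambda_\tau\big)$$

lies in $\mathcal U$ and has the required right derivative at $0$.

(d) Take polars in (8) and (9). For (9), note that $-u\in N_{-A^TK}(v)$ is equivalent to $-Au\in K\cap\lambda^\perp$, and apply Proposition 2.1(b). If there are two different multipliers, (10) forces $u=0$, and the last assertion follows. □

The next lemma compares the two error bounds. Comparisons of this kind go back to [1, 16].

**Lemma 3.3** *Under (SCQ), condition (P) implies (EB). Under (SCQ) and (CNC), the two are equivalent.*

*Proof* Suppose (P) holds and (EB) fails. Then there are $\xi_k\to\bar\xi$ with $d(\xi_k,\Gamma)>k\rho_k$, where $\rho_k=d(\Phi(\xi_k),\mathcal U)$. Let $\lambda_k$ be a multiplier of a nearest point of $\mathcal U$. By (6) we may assume $\lambda_k\to\lambda\in\bar\Lambda$. The distance from $\Theta(\xi_k,\lambda_k)$ to $\{0\}\times\mathcal C$ is $O(\rho_k)$. So (P) gives $d(\xi_k,\Gamma)=O(\rho_k)$, a contradiction.

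Now assume (EB) and (CNC), so that $\bar\Lambda=\{\bar\lambda\}$. For $(\xi,\lambda)$ near $(\bar\xi,\bar\lambda)$, let $\rho=d(\Theta(\xi,\lambda),\{0\}\times\mathcal C)$. Choose $(z',\lambda')\in\mathcal C$ within $\rho$ of $(G(\xi),\lambda)$. The point $(A(x),z',A(x)^T\lambda')\in\mathcal U$ is within $O(\rho)$ of $\Phi(\xi)$. Thus some $\xi'\in\Gamma$ is within $O(\rho)$ of $\xi$. By Lemma 3.2(a), the multiplier of $\Phi(\xi')$ is within $O(\rho)$ of $\lambda'$. Hence $d((\xi,\lambda),\Xi)=O(\rho)$. □

**Theorem 3.1** *Assume (SCQ) and (EB); the latter holds under (P). Let $\mathcal T$ be the family of all limits of the cones (8), (9) at points $\omega=\Phi(\xi_k)$, where $\xi_k\to\bar\xi$ in $\Gamma$. Then, for all $y^*$,*

$$D^*S(\bar x,\bar y)(y^*)=\bigcup_{D\in\mathcal T}\big\{x^*:\langle x^*,h_x\rangle\le\langle y^*,h_y\rangle\ \text{ whenever }\nabla\Phi(\bar\xi)(h_x,h_y)\in D\big\}.$$

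*Proof* Apply (5) to the system $\Phi\in\mathcal U$, and use Lemmas 3.2(c) and 3.3. □

We now make the rule explicit, starting with nondegenerate points. Let $\bar\Lambda=\{\bar\lambda\}$ and $\bar\zeta=(\bar z,\bar\lambda)$, and define the subspace

$$Z=\{(\nabla G(\bar\xi)h,\mu):\nabla_\xi L(\bar\xi,\bar\lambda)h+\bar A^T\mu=0\}.$$

**Definition 3.2** An edge point $\zeta$ of $\mathcal C$ is *one-sided* if exactly one of its forms $\alpha,\gamma$ vanishes identically on $Z\cap W$. For $\zeta\in\mathcal C$, put

$$N^\sharp(\zeta)=\begin{cases}(Z\cap\mathcal C)^\circ,&\zeta=0,\\ \widehat N_{\mathcal C}(\zeta),&\zeta\text{ is a one-sided edge point},\\ N_{\mathcal C}(\zeta),&\text{otherwise.}\end{cases}$$

If $\bar\zeta\ne0$, let $\Delta=\{\bar\zeta\}$. If $\bar\zeta=0$, let $\Delta$ consist of $0$ and all limits of $\zeta_k/\|\zeta_k\|$, where $\zeta_k=(G(\xi_k),\lambda_k)\ne0$ and $(\xi_k,\lambda_k)\to(\bar\xi,0)$ in $\Xi$.

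**Theorem 3.2** *Assume (SCQ), (EB) and (CNC). Then $D^*S(\bar x,\bar y)=R[\mathcal M_1]$, where*

$$\mathcal M_1=\{(\bar\lambda,u,w):(w,-\bar Au)\in N^\sharp(\zeta)\text{ for some }\zeta\in\Delta\}.$$

*Moreover:*

(a) *If $\bar\zeta\ne0$, the equality $D^*S(\bar x,\bar y)=R[\mathcal M_0]$ holds if and only if $\bar\zeta$ is not a one-sided edge point. At a one-sided edge point it holds after $D^*N_K$ is replaced by $\widehat D^*N_K$.*

(b) *If $\bar\zeta=0$ and $\nabla\Theta$ has constant rank near $(\bar\xi,0)$, then $\Delta$ consists of $0$ and the unit vectors of $Z\cap\mathcal C$.*

*Proof* By the formulas in the proof of Lemma 3.2(a), $\Xi$ is locally the graph over $\Gamma$ of a $C^1$ mapping $\lambda(\xi)$. The change of variables $(\xi,\lambda)\mapsto(\xi,\lambda-\lambda(\xi))$ shows that

$$N_\Gamma(\bar\xi)=\{\xi^*:(\xi^*,0)\in N_\Xi(\bar\xi,\bar\lambda)\}.$$

Put $B=\nabla\Theta(\bar\xi,\bar\lambda)$. Then

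$$B^T(u,w,\eta)=\big(\nabla_\xi L(\bar\xi,\bar\lambda)^Tu+\nabla G(\bar\xi)^Tw,\ \bar Au+\eta\big).$$

So the main assertion follows once we show

$$N_\Xi(\bar\xi,\bar\lambda)=\bigcup_{\zeta\in\Delta}B^T(\mathbb R^m\times N^\sharp(\zeta)).\tag{12}$$

By Lemma 3.3, Proposition 2.2 applies to $\Theta\in\{0\}\times\mathcal C$. Let $X(\zeta)=B^{-1}(\{0\}\times T_{\mathcal C}(\zeta))$.

*Step 1. The linearized systems.* We claim that

$$B^T(\mathbb R^m\times N^\sharp(\zeta))=\begin{cases}X(0)^\circ,&\zeta=0,\\N_{X(\zeta)}(0),&\zeta\ne0.\end{cases}\tag{13}$$

For $\zeta=0$, this follows from $\ker B\subseteq X(0)$ and $BX(0)=\{0\}\times(Z\cap\mathcal C)$. On a sheet, it is the formula for the orthogonal complement of the preimage of a subspace.

At an edge point, put $H=B^{-1}(\{0\}\times W)$, and let $\tilde\alpha,\tilde\gamma$ be the forms induced on $H$ by $\alpha,\gamma$. Then $X(\zeta)$ is the subset of $H$ where $\min\{\tilde\alpha,\tilde\gamma\}=0$. Both sides of (13) are invariant under addition of $H^\perp=B^T(\mathbb R^m\times W^\perp)$. We therefore compare their restrictions to $H$, using Proposition 2.1(a).

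- If $\tilde\alpha,\tilde\gamma$ are independent, both sides give the forms $s\tilde\alpha+t\tilde\gamma$ with $s,t\le0$ or $st=0$.
- If they are nonzero and proportional, then $X(\zeta)=\ker\tilde\alpha$, and both sides give $\mathbb R\tilde\alpha$.
- If both vanish, then $X(\zeta)=H$, and both sides give $\{0\}$.
- If $\tilde\alpha\ne0=\tilde\gamma$, then $X(\zeta)=\{\tilde\alpha\ge0\}$, and both sides give $-\mathbb R_+\tilde\alpha$. The case $\tilde\alpha=0\neq\tilde\gamma$ is symmetric.

This proves (13). Below, for a sequence $(\xi_k,\lambda_k)\to(\bar\xi,\bar\lambda)$ in $\Xi$, we write $\zeta_k=(G(\xi_k),\lambda_k)$. We put $r_k=1$ if $\bar\zeta\ne0$, and $r_k=\|\zeta_k\|$ otherwise.

*Step 2. The inclusion $\supseteq$ in (12).* If $\bar\zeta=0$, then $X(0)^\circ=\widehat N_\Xi(\bar\xi,0)$. For a nonzero $\zeta\in\Delta$, take a sequence with $\zeta_k/r_k\to\zeta$. Choose $\varepsilon_k\downarrow0$ with $\|\zeta_k/r_k-\zeta\|=o(\varepsilon_k)$. Since $\mathcal C$ is a cone, its local description gives

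$$\frac{\mathcal C-\zeta_k}{r_k\varepsilon_k}=\frac{\mathcal C-\zeta_k/r_k}{\varepsilon_k}\to T_{\mathcal C}(\zeta).$$

By (4), $N_{X(\zeta)}(0)\subseteq N_\Xi(\bar\xi,\bar\lambda)$.

*Step 3. The inclusion $\subseteq$ in (12).* By (5), each normal belongs to $(B^{-1}(\{0\}\times T))^\circ$ for some $T=\lim T_{\mathcal C}(\zeta_k)$. If $\zeta_k=0$ infinitely often, then $\bar\zeta=0$ and this polar is $X(0)^\circ$. Otherwise we may assume $\zeta_k/r_k\to\zeta\in\Delta\setminus\{0\}$.

If $\zeta$ lies on a sheet, or if infinitely many $\zeta_k$ lie on an edge, then $T=T_{\mathcal C}(\zeta)$, and (13) applies. In the remaining case $\zeta$ is an edge point. By symmetry and passage to a subsequence, the coordinates of $\zeta_k/r_k$ satisfy $a_k=0<c_k\to0$. Then $T=W\cap\ker\alpha$, and the restrictions to $H$ of the vectors in the polar form $\mathbb R\tilde\alpha$. By Step 1, the polar is contained in $N_{X(\zeta)}(0)$ unless $\tilde\alpha\ne0=\tilde\gamma$.

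The error bound excludes this last possibility. Indeed,

$$\frac{\mathcal C-\zeta_k}{r_kc_k}\to D':=\{\dot\zeta\in W:\min\{\alpha(\dot\zeta),1+\gamma(\dot\zeta)\}=0\}.$$

Put $D=\{0\}\times D'$, and suppose $\tilde\alpha\ne0=\tilde\gamma$. Then $B^{-1}D=\ker\tilde\alpha$. Choose $\eta\in H$ with $\tilde\alpha(\eta)=1$, and $\zeta'\in W$ with $\alpha(\zeta')=0$ and $\gamma(\zeta')=-1$. For $t>0$ we have $tB\eta+(0,\zeta')\in D$. Thus $d(tB\eta,D)$ stays bounded as $t\to\infty$, while $d(t\eta,B^{-1}D)\to\infty$. This contradicts (4), and (12) is proved.

*Step 4. Assertions (a) and (b).* For (a), it remains to show that $R[\mathcal M_0]$ is too large at a one-sided point, say with $\tilde\alpha\ne0=\tilde\gamma$. By (CNC), the projection $(h,\mu)\mapsto h$ is injective on $H$. Hence some vector $(\xi^*,0)$ restricts to $\tilde\alpha$ on $H$. It lies in $B^T(\mathbb R^m\times N_{\mathcal C}(\bar\zeta))$, but not in the cone (12).

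For (b), a unit vector $\zeta\in Z\cap\mathcal C$ satisfies $(0,\zeta)=B\eta$ for some $\eta\in X(0)=T_\Xi(\bar\xi,0)$. Hence $\zeta\in\Delta$. Conversely, by the rank theorem, $\Theta$ maps a neighborhood of $(\bar\xi,0)$ into a $C^1$ manifold whose tangent space at $0$ is $\operatorname{rge}B$. Every $\zeta\in\Delta$ therefore satisfies $(0,\zeta)\in\operatorname{rge}B$, so $\zeta\in Z\cap\mathcal C$. □

**Remark 3.1** Under (SC), $\bar\zeta$ lies on a sheet, so Theorem 3.2(a) contains Lemma 3.1. One-sided points do occur under (P). Take $p=2$, $m=1$, $F=0$, $G=(1+y,1)$ and $\bar y=0$. The system is polyhedral, so (P) holds. Here $S(x)=\mathbb R_+$ and $D^*S(\bar x,0)(-1)=\emptyset$, whereas $R[\mathcal M_0](-1)=\{0\}$.

Under (SCQ), nondegeneracy can fail only when $\bar z=0$, and we turn to this case. Put $V=\operatorname{rge}\bar A$ and $\mathcal E=\mathcal E(\bar\omega)$, and let $\lambda^c$ be the center of $\bar\Lambda$ in (7).

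**Definition 3.3** Let $\bar z=0$. If $\bar A$ is onto, put $\mathcal M_2=\mathcal M_0$. Otherwise, $\mathcal M_2$ consists of the triples $(\lambda,u,w)\in\mathcal M_0$ that satisfy both of the following requirements.

- **(M1)** If $m<p$, or if $m=p$ and $u\ne0$, then some $e\in\mathbb S$ satisfies $\langle\lambda,e\rangle=0$ and $\langle w,e\rangle\le0$.
- **(M2)** If $u=0$, $\bar A$ is injective, and either $m=1$ or $\bar\Lambda$ is not a singleton, then

$$w\in\mathcal E^\circ\ \cup\ \bigcup_{e\in\mathcal E}\big(e^\perp\cap J(V+\mathbb Re)\big).\tag{14}$$

The *transversality condition* **(T)** requires that the linear system

$$\begin{gathered}\nabla_\xi L(\bar\xi,\lambda^c)^Tu+\nabla G(\bar\xi)^Tw+\big(\nabla_x\langle Y,A(\cdot)\rangle(\bar x),0\big)=0,\\ \bar Au\in\operatorname{span}\big(K\cap(\lambda^c)^\perp\big),\qquad\bar A^TY=0,\qquad Y\bar A^T=0\end{gathered}\tag{15}$$

have only the zero solution $(u,w,Y)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^{p\times m}$.

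If $\bar A$ is injective or onto, the last two equations force $Y=0$. In that case (T) holds, for example, when $x$ includes independent additive perturbations of $F$ and $b$.

**Theorem 3.3** *Assume (SCQ) and $\bar z=0$. Then*

$$N_{\mathcal U}(\bar\omega)=\{(\lambda u^T,w,-u):(\lambda,u,w)\in\mathcal M_2\}.\tag{16}$$

*Under (EB), $D^*S(\bar x,\bar y)(y^*)\subseteq R[\mathcal M_2](y^*)$ for all $y^*$. Under (T), condition (EB) holds and*

$$D^*S(\bar x,\bar y)=R[\mathcal M_2].\tag{17}$$

*Proof* *Step 1. The inclusion $\subseteq$ in (16).* Take a convergent sequence of regular normals at points $\omega_k=(A_k,z_k,v_k)\to\bar\omega$. By (10), they have the form

$$(\lambda_ku_k^T,w_k,-u_k),\qquad w_k\in\widehat D^*N_K(z_k,\lambda_k)(A_ku_k),$$

where we may choose any $\lambda_k\in\Lambda(\omega_k)$. When this set is not a singleton, (7) allows us to choose $\lambda_k\in-K'$. Along a subsequence, $(\lambda_k,u_k,w_k)\to(\lambda,u,w)\in\mathcal M_0$. Suppose that $\bar A$ is not onto. Then $p\ge2$ by (SCQ).

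We verify (M1). If $\lambda_k\in-\operatorname{int}K$, then $\Lambda(\omega_k)$ is a singleton by our choice. This forces $A_k$ to be onto, and Proposition 2.1(b) gives $A_ku_k=0$. Under the premise of (M1), this is impossible for large $k$. Hence $\lambda_k\notin-\operatorname{int}K$. Proposition 2.1(b) then provides $e_k\in\mathbb S$ with $\langle\lambda_k,e_k\rangle=0$ and $\langle w_k,e_k\rangle\le0$; if $z_k\in K'$, take $e_k$ proportional to $z_k$. Any cluster point of $(e_k)$ satisfies (M1).

Now assume the premise of (M2). After passing to a subsequence, one of three cases occurs.

- *All $z_k\in\operatorname{int}K$.* Then $w=0\in\mathcal E^\circ$.
- *All $z_k\in K'$.* Then $w_k\in e_k^\perp\cap J(\operatorname{rge}A_k+\mathbb Re_k)$, with $e_k\to e\in\mathcal E$ and $\langle\lambda,e\rangle=0$. We claim that $e\notin V$. If $m=1$, this holds because $V$ is spanned by an interior point of $K$. If $\bar\Lambda$ is not a singleton, then $\lambda^c\in-\operatorname{int}K$, and $e\in V$ would give $0=\langle\lambda,e\rangle=\langle\lambda^c,e\rangle<0$. So the matrix $[\bar A\ \ e]$ is injective, and the ranges of $[A_k\ \ e_k]$ converge to its range. Thus $w\in e^\perp\cap J(V+\mathbb Re)$.
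- *All $z_k=0$.* If $m=1$, then $A_k$ is a column in $\pm\operatorname{int}K$, so $\mathcal E(\omega_k)=\mathbb S$. Formula (10) gives $w_k\in\mathbb S^\circ\subseteq\mathcal E^\circ$. If $\bar\Lambda$ is not a singleton, injectivity of $\bar A$ gives $\ker A_k^T\to\ker\bar A^T$, and the centers $JA_k(A_k^TJA_k)^{-1}v_k$ converge to $\lambda^c$. By (7), $\Lambda(\omega_k)$ is eventually not a singleton, and each $e\in\mathcal E$ is a limit of points of $\mathcal E(\omega_k)$. Since $w_k\in\mathcal E(\omega_k)^\circ$, we again obtain $w\in\mathcal E^\circ$.

This proves (M2).

*Step 2. A supply of regular normals.* Let $\omega=(A,z,A^T\lambda)$ be near $\bar\omega$, with $\lambda\in N_K(z)$ and $w\in\widehat D^*N_K(z,\lambda)(Au)$. We claim that

$$(\lambda u^T,w,-u)\in\widehat N_{\mathcal U}(\omega)\quad\text{if $z\ne0$, or $A$ is onto, or $Au\ne0$.}\tag{18}$$

By (10), it suffices to show that the multiplier is unique. Only the case $z=0$, $Au\ne0$ needs an argument. There $-Au\in K\cap\lambda^\perp$, and every $\lambda'\in\Lambda(\omega)$ satisfies $\langle\lambda',Au\rangle=\langle\lambda,Au\rangle=0$. So no multiplier lies in $-\operatorname{int}K$, and (7) gives uniqueness.

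Next we show that

$$(0,w,0)\in N_{\mathcal U}(\bar\omega)\quad\text{if $\bar A$ is not onto and $w$ satisfies (14).}\tag{19}$$

For $w\in\mathcal E^\circ$ this follows from (10). Otherwise $w=-J\bar Ah+\beta Je$ for some $h$, $\beta$ and $e\in\mathcal E$ with $\langle Je,\bar Ah\rangle=0$. Choose $s\ge0$ with $-sJe\in\bar\Lambda$, and set

$$z_k=e/k^2,\qquad c_k=sk^2+k,\qquad\lambda_k=-c_kJz_k,\qquad u_k=h/c_k.$$

Then $\lambda_k\to-sJe$, $u_k\to0$ and $w\in\widehat D^*N_K(z_k,\lambda_k)(\bar Au_k)$. Now (18) gives (19).

*Step 3. The inclusion $\supseteq$ in (16).* Let $(\lambda,u,w)\in\mathcal M_2$.

*Case 1: $\bar Au\ne0$.* Choose $(z_k,\lambda_k,d_k,w_k)\to(0,\lambda,\bar Au,w)$ with $w_k\in\widehat D^*N_K(z_k,\lambda_k)(d_k)$. The matrices

$$A_k=\bar A+(d_k-\bar Au)u^T/\|u\|^2$$

converge to $\bar A$ and satisfy $A_ku=d_k\ne0$ for large $k$. Apply (18) and pass to the limit.

*Case 2: $\bar Au=0$, and either $m>p$, or $m=p$ and $u=0$.* There are surjective matrices $A_k\to\bar A$ with $A_ku=0$. Choose $\lambda_k\to\lambda$ in $-\operatorname{int}K$. Since $\widehat D^*N_K(0,\lambda_k)(0)=\mathbb R^p$, statement (18) applies.

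In all other cases $\bar Au=0$, the matrix $\bar A$ is not onto, and the premise of (M1) holds.

*Case 3: $\ker\bar A\ne\{0\}$, or the vector $e$ in (M1) can be chosen in $V$.* Put $\lambda_k=\lambda-Je/k$, so that $K\cap\lambda_k^\perp=\mathbb R_+e$. If $\ker\bar A\neq\{0\}$, take nonzero $u_k\to u$ in $\ker\bar A$ and $A_k=\bar A-eu_k^T/k$. If $e=\bar Ah$, take $u_k=u-h/k$ and $A_k=\bar A$. In either situation $A_ku_k$ is a negative multiple of $e$. Hence $w\in\widehat D^*N_K(0,\lambda_k)(A_ku_k)$, and (18) applies.

*Case 4: none of the above.* Then $\bar A$ is injective and $u=0$. By (19), it suffices to verify (14). This is given by (M2), unless $m\ge2$ and $\bar\Lambda=\{\lambda^c\}$, which we now assume.

If $\lambda^c\ne0$, the vector $e$ in (M1) is a multiple of $J\lambda^c\in V$, which is Case 3. Thus $\lambda=0$ and $\mathcal E=\mathbb S$. By (M1), $w\notin\operatorname{int}K$. Since Case 3 is excluded, $\langle w,\cdot\rangle$ is positive on $\mathbb S\cap V$. As $\dim V\ge2$ and $V$ meets $\operatorname{int}K$, this set generates the convex cone $K\cap V$. So

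$$\langle w,z\rangle>0\quad\text{for all nonzero }z\in K\cap V.\tag{20}$$

In particular $w\notin-K$, and therefore $q(w)\le0$. If $q(w)=0$, then (14) holds with $e=Jw/w_0$.

If $q(w)<0$, take $z\in V\cap\operatorname{int}K$ and put $z'=z-\langle w,z\rangle Jw/q(w)$. Then

$$\langle w,z'\rangle=0,\qquad q(z')=q(z)-\langle w,z\rangle^2/q(w)>0.$$

By (20), $z'\notin V$, so $Jw\notin V$. The subspace $(V+\mathbb RJw)\cap w^\perp$ therefore has dimension $m\ge2$. It meets $\operatorname{int}K$, so it contains some $e\in\mathbb S$. By (20), $e\notin V$, and hence $Jw\in V+\mathbb Re$. This gives (14) and completes the proof of (16).

*Step 4. Passage to $S$.* We have

$$\nabla\Phi(\bar\xi)^T(\lambda u^T,w,-u)=\nabla_\xi L(\bar\xi,\lambda)^Tu+\nabla G(\bar\xi)^Tw.$$

The inclusion under (EB) thus follows from (F3) and (16).

To obtain equality we use the symmetries of $\mathcal U$. Let $\mathfrak g$ be the linear space of pairs $(P,Q)$, where $P=\sigma I+J\Sigma$ with $\sigma\in\mathbb R$ and $\Sigma^T=-\Sigma$, and $Q\in\mathbb R^{m\times m}$. Since $\exp(P)K=K$, the mapping

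$$(A,z,v)\mapsto\big(\exp(P)A\exp(Q),\ \exp(P)z,\ \exp(Q^T)v\big)$$

takes $\mathcal U$ onto itself. Let $\tilde\Phi(P,Q,\xi)$ be the image of $\Phi(\xi)$ under this mapping. Then $\tilde\Phi^{-1}(\mathcal U)=\mathfrak g\times\Gamma$ near $(0,0,\bar\xi)$.

We show that (T) makes $\nabla\tilde\Phi(0,0,\bar\xi)$ onto. Write a vector orthogonal to its range as $(\lambda^cu^T+Y,w,-u)$, and put $d=\bar Au$. Variation of $\xi$ gives the first equation in (15). Variation of $Q$ gives $\bar A^TY=0$. Variation of $\sigma$ then gives $\langle\lambda^c,d\rangle=0$. Variation of $\Sigma$ shows that

$$M=J(\lambda^cu^T+Y)\bar A^T=J\lambda^cd^T+JY\bar A^T$$

is symmetric. Hence $\operatorname{rge}M=\operatorname{rge}M^T\subseteq V$. Since $J\lambda^c\in V$, the range of $JY\bar A^T$ lies in $V\cap J\ker\bar A^T$, which is $\{0\}$ by (11). So $Y\bar A^T=0$, and $J\lambda^cd^T$ is symmetric.

If $\lambda^c\ne0$, it follows that $d=\beta J\lambda^c$ with $\beta q(\lambda^c)=0$. Thus $d\in\operatorname{span}(K\cap(\lambda^c)^\perp)$, and this is also true if $\lambda^c=0$. All of (15) holds, so the vector is zero by (T).

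Applying (F4) and the equality case of (F3) to $\tilde\Phi$, we obtain (EB) and $N_\Gamma(\bar\xi)=\nabla\Phi(\bar\xi)^TN_{\mathcal U}(\bar\omega)$. Together with (16), this is (17). □

**Corollary 3.1** *Let $A,b,F$ be of class $C^\infty$, and replace them by $A+A^0$, $b+b^0$, $F+F^0$ with constants $A^0,b^0,F^0$. For Lebesgue almost all $(A^0,b^0,F^0)$, every $(\bar x,\bar y)\in\operatorname{gph}S$ at which (SCQ) holds satisfies*

$$D^*S(\bar x,\bar y)=\begin{cases}R[\mathcal M_0],&\bar z\ne0,\\R[\mathcal M_2],&\bar z=0.\end{cases}$$

*Proof* We use the parametric transversality theorem [17, Chapter 2]: if a smooth mapping of a point and a parameter is a submersion, then for almost every parameter the partial mapping is transversal to a given submanifold.

With the parameters included, $\Theta$ is a submersion. So for almost all parameters it is transversal to $\{0\}\times\mathcal P$ for each sheet or edge $\mathcal P$. Let $\bar z\ne0$ and $\bar\zeta\in\mathcal P$. Since $N_{\mathcal C}(\bar\zeta)\subseteq T_{\mathcal P}(\bar\zeta)^\perp$, (F4) gives (P). At an edge point, transversality also gives $W=(Z\cap W)+T_{\mathcal P}(\bar\zeta)$. Both $\alpha$ and $\gamma$ vanish on the last summand, so neither vanishes identically on $Z\cap W$. Theorem 3.2(a) applies.

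For the vertex, consider pairs $(A,\lambda)$ such that $A$ has a fixed rank, $\operatorname{rge}A$ meets $\operatorname{int}K$, and $\lambda\in J\operatorname{rge}A$. Require also that $\lambda$ lie in a fixed one of the sets $\{0\}$, $-\operatorname{int}K$, $-K'$. By (11), $q$ is nondegenerate on $J\operatorname{rge}A$, so these pairs form finitely many smooth manifolds. For almost all parameters, $0$ is a regular value of

$$(\xi,A,\lambda)\mapsto\Phi(\xi)-(A,0,A^T\lambda)$$

with $(A,\lambda)$ restricted to any one of them.

Let $(u,w,Y)$ solve (15). The vector $(\lambda^cu^T+Y,w,-u)$ annihilates the $\xi$-derivative of this mapping at $(\bar\xi,\bar A,\lambda^c)$. Its pairing with the derivative in a tangent direction $(\dot A,\dot\lambda)$ is

$$-\langle Y,\dot A\rangle+\langle\bar Au,\dot\lambda\rangle.$$

The first term vanishes because $Y$ is normal to the manifold of matrices of fixed rank. The second vanishes because, in the three respective cases, $\dot\lambda=0$, or $\bar Au=0$, or $\bar Au\in\mathbb RJ\lambda^c$ and $\langle J\lambda^c,\dot\lambda\rangle=0$. Hence $(u,w,Y)=0$. So (T) holds, and Theorem 3.3 applies. □

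We now return to the bilevel program.

**Theorem 3.4** *Assume (SCQ) and (EB), and let $\mathcal D=\{h:\nabla\Phi(\bar\xi)h\in T_{\mathcal U}(\bar\omega)\}$, with $T_{\mathcal U}(\bar\omega)$ given by (8) or (9).*

(a) *If $\bar\xi$ is a local solution of (1), then $\langle\nabla f(\bar\xi),h\rangle\ge0$ for all $h\in\mathcal D$, and*

$$0=\nabla f(\bar\xi)+\nabla_\xi L(\bar\xi,\lambda)^Tu+\nabla G(\bar\xi)^Tw\tag{21}$$

*for some $(\lambda,u,w)$. This triple can be taken in $\mathcal M_1$ if (CNC) holds, and in $\mathcal M_2$ otherwise.*

(b) *There is $\delta>0$ with $f(\xi)\ge f(\bar\xi)+\delta\|\xi-\bar\xi\|$ for all $\xi\in\Gamma$ near $\bar\xi$ if and only if $\langle\nabla f(\bar\xi),h\rangle>0$ for all nonzero $h\in\mathcal D$.*

*Proof* By Proposition 2.2, $\mathcal D=T_\Gamma(\bar\xi)$. At a local solution, $-\nabla f(\bar\xi)\in\mathcal D^\circ\subseteq N_\Gamma(\bar\xi)$, so (a) follows from Theorems 3.2 and 3.3.

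In (b), the growth inequality implies $\langle\nabla f(\bar\xi),h\rangle\ge\delta\|h\|$ on $\mathcal D$. If it fails for every $\delta$, there are $\xi_k\to\bar\xi$ in $\Gamma$ with $f(\xi_k)<f(\bar\xi)+\|\xi_k-\bar\xi\|/k$. A cluster point of $(\xi_k-\bar\xi)/\|\xi_k-\bar\xi\|$ is then a unit vector $h\in\mathcal D$ with $\langle\nabla f(\bar\xi),h\rangle\le0$. □

**Remark 3.2** In [3, Theorem 3.2], condition (21) is stated to be sufficient as well, when $f$ is convex, $F$ is linear and the assumptions of Lemma 3.1 hold. That assertion is not correct. Take

$$n=m=p=1,\qquad A(x)=1+x^2,\qquad b=-1,\qquad\psi=y^2/2,\qquad f=y.$$

At $(0,1)$ the multiplier is $-1$. Conditions (SCQ), (CNC) and (SC) hold, and (P) follows from (F4). Equation (21) holds with $u=0$ and $w=-1$. However, $S(x)=\{1/(1+x^2)\}$, so $(0,1)$ is a strict maximizer of $f$ on $\Gamma$.

The first example shows the gain from Theorem 3.3.

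**Example 3.1** Let $n=2$, $m=1$, $p=3$, and

$$\psi=y,\qquad A(x)=(1,\phi_1(x),\phi_2(x))^T,\qquad b=(-1,0,0)^T,$$

where $\phi$ is smooth and $\phi(0)=0$. For small $x$, the unique solution is $S(x)=1/(1-\|\phi(x)\|)$. At $(\bar x,\bar y)=(0,1)$, condition (SCQ) holds, $\bar z=0$, and $\bar\Lambda=\{(-1,\nu):\|\nu\|\le1\}$. Both (CNC) and (SC) fail.

Take $\phi(x)=x$. In (15), the second line gives $u=0$ and $Y=0$, and then $w=0$ because $\nabla G(\bar\xi)$ is invertible. So (T) holds. By Proposition 2.1, $\mathcal M_0=\bar\Lambda\times\{0\}\times\mathbb R^3$. Hence $R[\mathcal M_0](y^*)=\mathbb R^2$, and (21) has a solution in $\mathcal M_0$ for every objective $f$.

Condition (14), on the other hand, reads $w\in(-K)\cup\operatorname{bd}K$. Theorem 3.3 gives

$$D^*S(0,1)(y^*)=\begin{cases}\{x^*:\|x^*\|\le y^*\},&y^*\ge0,\\\{x^*:\|x^*\|=-y^*\},&y^*<0.\end{cases}$$

The second example shows why limits along $\Gamma$ remain in Theorem 3.1, and in Theorem 3.2 when $\bar\zeta=0$.

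**Example 3.2** Let $\theta(t)=\exp(-1/t^2)$ with $\theta(0)=0$, and let $\varepsilon\in\{0,1\}$. In each part below, the data for the two values of $\varepsilon$ have the same derivatives of all orders at the reference point.

(i) In Example 3.1 take $\phi(x)=(x_1,\varepsilon\theta(x_2))$. Every point $(A,z,v)\in\mathcal U$ near $\bar\omega$ has $v\ne0$, and hence $z_0=\|z_1\|$. Therefore, near $\bar\xi$,

$$(1-\|\phi(x)\|)\,|y-S(x)|=\big|\,y-1-y\|\phi(x)\|\,\big|\le\sqrt2\,d(\Phi(\xi),\mathcal U),$$

so (EB) holds. For $\varepsilon=0$, we have $D^*S(0,1)(-1)=\{(\pm1,0)\}$. For $\varepsilon=1$, this set contains $0$, because $S$ is smooth near $(0,t)$ for small $t\ne0$ and $\nabla S(0,t)\to0$.

(ii) Let $n=m=p=2$, and let $M$ be an invertible matrix with $M\mathbb R^2_+=K$. Put $\phi(x)=(x_1,x_1+\varepsilon\theta(x_2))$, $\bar y=(1,1)$, and

$$A(x)=M\operatorname{diag}\big(\exp(-\phi_1(x)),\exp(-\phi_2(x))\big),\qquad b=-M\bar y,\qquad\psi=\tfrac12\|y-\bar y\|^2.$$

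Then $S_i(x)=\max\{1,\exp\phi_i(x)\}$. At $(0,\bar y)$, conditions (SCQ) and (CNC) hold, and $\bar\zeta=0$.

By Proposition 2.1(b), $w\in D^*N_K(0,0)(\bar Au)$ implies $\langle w,\bar Au\rangle\ge0$. Together with $u+\bar A^Tw=0$, this forces $u=0$ and $w=0$. So (P) holds by (F4).

For $\varepsilon=0$, we have $S_1=S_2$, and $D^*S(0,\bar y)(1,-1)=\{0\}$. For $\varepsilon=1$, this set contains $(-1,0)$, which is a limit of gradients of $S_1-S_2$ from the region $-\theta(x_2)<x_1<0$.

## 4 Conclusion

For a single second-order cone constraint, Slater's condition and an error bound yield an exact coderivative rule for the solution mapping (3). The rule reduces to data at the reference point when the point is nondegenerate and $(\bar z,\bar\lambda)\ne0$, and at the vertex under condition (T). For almost all constant perturbations of smooth data, these cases cover every solution at which Slater's condition holds. Outside them, derivatives of all orders at the point may fail to determine the coderivative.

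## References

1. Mordukhovich, BS, Outrata, JV: Coderivative analysis of quasi-variational inequalities with applications to stability and optimization. SIAM J. Optim. **18**, 389–412 (2007)
2. Zhang, J, Li, Y, Zhang, L: On the coderivative of the solution mapping to a second-order cone constrained parametric variational inequality. J. Glob. Optim. **61**, 379–396 (2015)
3. Zhang, J, Wang, H, Sun, Y: A note on the optimality condition for a bilevel programming. J. Inequal. Appl. (2015)
4. Outrata, JV, Ramírez C., H: On the Aubin property of critical points to perturbed second-order cone programs. SIAM J. Optim. **21**, 798–823 (2011)
5. Mordukhovich, BS, Outrata, JV, Ramírez C., H: Second-order variational analysis in conic programming with applications to optimality and stability. SIAM J. Optim. **25**, 76–101 (2015)
6. Dontchev, AL, Rockafellar, RT: Ample parameterization of variational inclusions. SIAM J. Optim. **12**, 170–187 (2001)
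7. Hang, NTV, Mordukhovich, BS, Sarabi, ME: Second-order variational analysis in second-order cone programming. Math. Program. **180**, 75–116 (2020)
8. Gfrerer, H, Mordukhovich, BS: Second-order variational analysis of parametric constraint and variational systems. SIAM J. Optim. **29**, 423–453 (2019)
9. Liu, Y, Sun, Y, Pan, S: Computation of graphical derivatives of normal cone maps to a class of conic constraint sets. arXiv:1709.05592
10. Benko, M, Gfrerer, H, Ye, JJ, Zhang, J, Zhou, J: Second-order optimality conditions for optimization problems with generalized equation constraints. arXiv:2604.25044
11. Gfrerer, H, Outrata, JV: On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications. Optimization **65**, 671–700 (2016)
12. Rockafellar, RT, Wets, RJB: Variational Analysis. Springer, Berlin (1998)
13. Henrion, R, Jourani, A, Outrata, JV: On the calmness of a class of multifunctions. SIAM J. Optim. **13**, 603–618 (2002)
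14. Outrata, JV, Sun, DF: On the coderivative of the projection operator onto the second-order cone. Set-Valued Anal. **16**, 999–1014 (2008)
15. Ye, JJ, Zhou, J: Exact formulas for the proximal/regular/limiting normal cone of the second-order cone complementarity set. Math. Program. **162**, 33–50 (2017)
16. Adam, L, Henrion, R, Outrata, JV: On M-stationarity conditions in MPECs and the associated qualification conditions. Math. Program. **168**, 229–259 (2018)
17. Guillemin, V, Pollack, A: Differential Topology. Prentice-Hall, Englewood Cliffs (1974)
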